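\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the feedback theorem for linear quadratic
leader-follower games with mean-field switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lv, Xiong and Zhang found a state feedback form for the open-loop Stackelberg
equilibrium of a linear quadratic game with regime switching and conditional
mean-field terms. Their theorem assumes positive semidefinite state weights,
positive definite control weights, and the solvability of two Riccati equations
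for the leader. We give a short proof in the same generality, restoring a factor
$1/2$ in the leader's optimal cost. The proof completes squares once for each
player and uses neither a maximum principle nor backward stochastic differential
equations. Its main identity also shows that, under the same sign conditions,
the leader's Riccati equations are uniquely solvable on every finite horizon.
The solvability assumption can therefore be dropped.
\end{abstract}

\noindent\textbf{Keywords:} leader-follower game, completion of squares,
regime switching, conditional mean field, Riccati equation

\section{Introduction}

In a leader-follower game one player commits to a control, knowing that the
other will answer it optimally. Simaan and Cruz \cite{SC} treated deterministic
linear quadratic (LQ) games of this kind in a Hilbert space setting; see also
\cite{FJL}. For the stochastic LQ game, Yong \cite{Yong2002} described the
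follower's answer by a backward stochastic differential equation (BSDE), and
solved the leader's forward-backward control problem through a Riccati equation
of doubled dimension.

When many weakly interacting particles are modulated by one Markov chain, their
average converges to a conditional expectation given the history of the chain
\cite{NYH}. Lv, Xiong and Zhang \cite[Theorems 4.2 and 4.3]{LXZ} extended Yong's
feedback representation to such \emph{conditional mean-field} systems. Their
proof uses the maximum principle and the well-posedness of conditional
mean-field BSDEs from \cite{NNY}, a second maximum principle for the leader, and
two decouplings by the four-step scheme. Recent work on a related game
\cite{HLXZ} also proceeds by maximum principles and decoupling.

In this paper we prove the theorem of \cite{LXZ} with forward equations only
(Theorem \ref{main}). We add to the leader's cost the derivative of the
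follower's cost in a direction $v$, and treat $v$ as a third control. The sum is
an indefinite LQ functional of a forward system, and \emph{its Riccati equation
is the leader's Riccati equation}. Completing squares gives one bilinear
identity, (\ref{key}). Two substitutions in this identity give the optimality of
both players and the leader's cost. We write the mean-field coefficients as
operators, so each calculation is done only once. The tools are linear forward
SDEs, It\^o's formula, the Riesz representation theorem and elementary ODE theory.

Two further substitutions show that the leader's Riccati equations are always
solvable under the sign conditions (A1) and (A2) of \cite{LXZ}
(Theorem \ref{solvable}). This is not needed for Theorem \ref{main}, but it
answers the question raised in \cite[Section 5]{LXZ}. Without switching or
mean-field terms, special cases were solved in \cite{Yong2002,BCS}; see the
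discussion in \cite[Section 1]{LMW}.

Several ingredients are borrowed. The Riccati equations and the doubled state
come from \cite{Yong2002,LXZ}, and the splitting into mean and fluctuation
follows \cite{Yong2013}. Attaching a multiplier to the follower's first-order
condition is standard in bilevel optimization, and Marcet and Marimon \cite{MM}
use multipliers as additional states in discrete-time saddle-point problems.
Stackelberg games are studied through abstract quadratic functionals in
\cite{FHH}. For zero-sum games, Sun, Wang and Wen \cite{SWW} relate the leader's
Riccati equation to that of a forward saddle-point problem. Finally, the
inequality behind Theorem \ref{solvable} resembles the domination-monotonicity
conditions used for forward-backward systems in \cite{LY,TY,HLXZ}.

After a motivating example, Section \ref{sec:form} sets up the game and the
operator notation. Sections \ref{sec:fol} and \ref{sec:lead} treat the follower
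and the leader, and Section \ref{sec:conc} comments on the scope of the method.

\emph{Motivation: a static game.} Suppose that the follower minimizes
$\frac12w^\top Rw+u^\top Fw$ over vectors $w$, where $R>0$, and that the leader
chooses $u$ and has a convex quadratic cost $J(w,u)$. Consider a critical point of
\[
J(w,u)+v^\top Rw+u^\top Fv .
\]
Stationarity in $v$ says that $w$ is the best answer to $u$. The last two terms
cancel whenever the follower answers optimally, so stationarity in $(w,u)$ and
convexity show that the leader cannot do better. The proof below is this
argument with processes in place of vectors.

\section{Problem formulation and preliminaries}\label{sec:form}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion, and let $\alpha$ be an
independent Markov chain with finite state space $\mathcal M$ and generator
$(\lambda_{ij})$. Let $\mathcal F_t$ and $\mathcal F_t^\alpha$ be the completed
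filtrations generated by $(W,\alpha)$ and by $\alpha$. For random vectors
$\xi,\eta\in L^2(\mathcal F_t)$, put
\[
\widehat\xi=E[\xi\,|\,\mathcal F_t^\alpha],\qquad
\ip\xi\eta=E[\xi^\top\eta],\qquad \|\xi\|^2=\ip\xi\xi .
\]
Thus \emph{our inner product includes the expectation}. We write $\mathcal L^2$
for the progressively measurable processes $\phi$ with $\int\|\phi\|^2dt<\infty$.

The follower chooses $u_1\in\mathcal L^2$ with values in $\mathbb R^{m_1}$, and
the leader chooses $u_2\in\mathcal L^2$ with values in $\mathbb R^{m_2}$. The
state starts at $x_0\in\mathbb R^n$ and satisfies
\[
dx=(A^\circ x+\widehat A\widehat x+B_1u_1+B_2u_2)\,dt
+(C^\circ x+\widehat C\widehat x+D_1u_1+D_2u_2)\,dW .
\]
For $k=1,2$, the cost $J_k(u_1,u_2)$ is given by
\[
2J_k=\int_0^T\big(\ip{Q_k^\circ x}{x}+\ip{\widehat Q_k\widehat x}{\widehat x}
+\ip{N_ku_k}{u_k}\big)dt
+\ip{G_k^\circ x(T)}{x(T)}+\ip{\widehat G_k\widehat x(T)}{\widehat x(T)} .
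\]
Each coefficient is a matrix depending only on the current regime $\alpha(t)$,
and the weights are symmetric. A \emph{best response} to $u_2$ is a minimizer of
$J_1(\cdot,u_2)$. An \emph{open-loop Stackelberg equilibrium} consists of a map
$\Pi$ assigning a best response to each $u_2$, and a minimizer $u_2^*$ of
$u_2\mapsto J_2(\Pi(u_2),u_2)$. We then write $u_1^*=\Pi(u_2^*)$.

A \emph{pair} $M=(M^\circ,\widetilde M)$ consists of two matrix functions of
$(t,i)$, of equal size and continuous in $t$. We put
$\widehat M=\widetilde M-M^\circ$ and let $M$ act on $L^2(\mathcal F_t)$ by
\begin{equation}\label{pair}
M\xi=M^\circ(\xi-\widehat\xi)+\widetilde M\widehat\xi
=M^\circ\xi+\widehat M\widehat\xi ,
\end{equation}
with the matrices evaluated at $(t,\alpha(t))$. A single matrix function $M$ is
identified with $(M,M)$. The map $\xi\mapsto\widehat\xi$ is an orthogonal
projection which commutes with functions of $\alpha(t)$. Hence \emph{sums,
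products and adjoints of pairs are computed componentwise}. For a symmetric pair
we write $M[\xi]=\ip{M\xi}{\xi}$. With $A=(A^\circ,A^\circ+\widehat A)$, and
likewise for $C,Q_k,G_k$, the game becomes
\begin{gather}
dx=(Ax+B_1u_1+B_2u_2)\,dt+(Cx+D_1u_1+D_2u_2)\,dW,\label{state}\\
2J_k=\int_s^T\big(Q_k[x]+N_k[u_k]\big)dt+G_k[x(T)],\label{cost}
\end{gather}
where $s=0$. We shall also use (\ref{state}) and (\ref{cost}) for other initial
times $s$, with $x(s)\in L^2(\mathcal F_s)$.

Pairs are bounded operators. The usual Picard iteration therefore shows that,
for pairs $A,C$, processes $b,\sigma\in\mathcal L^2$ and
$X(s)\in L^2(\mathcal F_s)$, the equation $dX=(AX+b)dt+(CX+\sigma)dW$ has a
unique solution, and
\begin{equation}\label{sde}
E\sup_{s\le t\le T}|X(t)|^2
\le c\Big(\|X(s)\|^2+\int_s^T(\|b\|^2+\|\sigma\|^2)dt\Big).
\end{equation}
Here $c$ depends only on $T$ and on bounds for $A$ and $C$.

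\begin{lemma}\label{ito}
Let $P$ be a symmetric pair of class $C^1$ in $t$, and put
$\partial P(t,i)=\dot P(t,i)+\sum_j\lambda_{ij}P(t,j)$. If $dX=b\,dt+\sigma\,dW$
with $b,\sigma\in\mathcal L^2$ and $X(s)\in L^2(\mathcal F_s)$, then
\[
P[X(T)]-P[X(s)]=\int_s^T\big((\partial P)[X]+2\ip{PX}{b}+P^\circ[\sigma]\big)dt .
\]
\end{lemma}

\begin{proof}
First let $P$ be a single matrix function. Then
$P(t,\alpha(t))-\int_s^t\partial P(r,\alpha(r))dr$ is a martingale of finite
variation, and the formula is It\^o's product rule for $X^\top PX$. The local
martingale that appears has mean zero, because it is dominated by a multiple of
the integrable variable $\sup|X|^2+\int(|b|^2+|\sigma|^2)dt$.

By independence, $\widehat\xi=E[\xi|\mathcal F_T^\alpha]$ for
$\xi\in L^2(\mathcal F_t)$, and $W$ is a Brownian motion for the filtration
$\mathcal F_t\vee\mathcal F_T^\alpha$. Conditioning on $\mathcal F_T^\alpha$ thus
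gives $d\widehat X=\widehat b\,dt$. For a general pair, apply the first case to
both terms of $P[X]=P^\circ[X]+\widehat P[\widehat X]$, and use
$\ip{\widehat P\widehat X}{\widehat b}=\ip{\widehat P\widehat X}{b}$.
\end{proof}

\begin{remark}\label{test}
Suppose that every regime has positive initial probability, and hence positive
probability at every time. Let $s>0$ and let $e$ be a constant vector. A pair
$M$ acts on $1_{\{\alpha(s)=i\}}W(s)e$ as the matrix $M^\circ(s,i)$, and on
$1_{\{\alpha(s)=i\}}e$ as $\widetilde M(s,i)$. So quadratic inequalities for $M$
on $L^2(\mathcal F_s)$ pass to each of these matrices. The Riccati equations
below do not involve the law of $\alpha(0)$, and we choose such a law whenever
we estimate their solutions.
\end{remark}

\section{The problem for the follower}\label{sec:fol}

We assume:

\medskip
(A1) $Q_1^\circ,\widehat Q_1,G_1^\circ,\widehat G_1\ge0$ and $N_1>0$ in every regime.
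\medskip

\noindent The follower's Riccati equation, for a pair $P_1$, is
\begin{equation}\label{ric1}
\partial P_1+P_1A+A^\top P_1+C^\top P_1^\circ C+Q_1=S_1^\top R_1^{-1}S_1,
\qquad P_1(T)=G_1,
\end{equation}
where
\[
R_1=N_1+D_1^\top P_1^\circ D_1,\qquad
S_k=B_k^\top P_1+D_k^\top P_1^\circ C\quad(k=1,2).
\]
Invertibility of $R_1$ is part of the notion of a solution. Where $R_1$ is
invertible, (\ref{ric1}) is a locally Lipschitz ODE which preserves symmetry.
It therefore has a unique maximal solution, backward from $T$. This solution is
symmetric, and $R_1>0$ by continuity.

Put $H=D_1^\top P_1^\circ D_2$, and replace $u_1$ by the control
\begin{equation}\label{w}
w=u_1+R_1^{-1}(S_1x+Hu_2).
\end{equation}
Then (\ref{state}) becomes
\begin{equation}\label{path}
dx=(\mathbb Ax+B_1w+\mathbb B_2u_2)\,dt+(\mathbb Cx+D_1w+\mathbb D_2u_2)\,dW,
\end{equation}
in the notation
\begin{gather*}
\mathbb A=A-B_1R_1^{-1}S_1,\qquad \mathbb C=C-D_1R_1^{-1}S_1,\qquad
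\mathbb F_2=S_2-H^\top R_1^{-1}S_1,\\
\mathbb B_2=B_2-B_1R_1^{-1}H,\qquad \mathbb D_2=D_2-D_1R_1^{-1}H,\qquad
\Gamma=D_2^\top P_1^\circ D_2-H^\top R_1^{-1}H.
\end{gather*}
Both (\ref{state}) and (\ref{path}) are uniquely solvable. Hence, for fixed
$u_2$ and $x(s)$, the map $u_1\mapsto w$ is a bijection of $\mathcal L^2$.

A \emph{path} on $[s,T]$ is a solution $\pi=(x,w,u_2)$ of (\ref{path}) with
$w,u_2\in\mathcal L^2$ and any $x(s)\in L^2(\mathcal F_s)$. Paths form a vector
space, and we regard $J_1,J_2$ as functions on it. A \emph{variation} is a path
whose last entry is zero; we write it as $\chi=(\psi,v,0)$.

\begin{lemma}\label{fol}
Under (A1), equation (\ref{ric1}) has a unique solution on $[0,T]$, and
$R_1\ge N_1$. Every path on $[s,T]$ satisfies
\begin{equation}\label{square1}
2J_1(\pi)=P_1[x(s)]+\int_s^T\big(R_1[w]+2\ip{\mathbb F_2x}{u_2}+\Gamma[u_2]\big)dt .
\end{equation}
\end{lemma}

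\begin{proof}
Let $s$ lie in the maximal interval of existence. By Lemma \ref{ito} and
(\ref{ric1}), $2J_1-P_1[x(s)]$ is the integral of
\[
R_1^{-1}[S_1x]+R_1[u_1]+2\ip{S_1x+Hu_2}{u_1}+2\ip{S_2x}{u_2}+P_1^\circ[D_2u_2].
\]
The second and third terms add up to $R_1[w]-R_1^{-1}[S_1x+Hu_2]$, which gives
(\ref{square1}).

Taking $u_2=0$, we see that $P_1(s)[\xi]$ is the minimum of $2J_1(\cdot,0)$ for
the initial state $\xi$. By (A1), comparison with $u_1=0$, and (\ref{sde}),
\[
0\le P_1(s)[\xi]\le c\|\xi\|^2,
\]
with $c$ independent of $s$. By Remark \ref{test}, both components of $P_1$ stay
in the compact set $\{0\le M\le cI\}$, on which $R_1\ge N_1$. The solution
therefore extends to $[0,T]$.
\end{proof}

The solvability of (\ref{ric1}) is known (see, e.g., \cite[Lemma 3.4]{GWWZ});
we included the argument for completeness. For a path $\pi$ and a variation
$\chi$, define the bilinear form
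\[
g(\pi,\chi)=\int_s^T\big(\ip{R_1w}{v}+\ip{\mathbb F_2\psi}{u_2}\big)dt .
\]

\begin{lemma}\label{response}
Let (A1) hold and $s=0$. Each $u_2$ has exactly one best response. A path $\pi$
starting at $x_0$ corresponds to a best response if and only if
\begin{equation}\label{foc}
g(\pi,\chi)=0\quad\text{for every variation $\chi$ with }\psi(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The paths with the same $x_0$ and $u_2$ as $\pi$ are the $\pi+\chi$ with
$\psi(0)=0$. By (\ref{square1}),
\[
J_1(\pi+\chi)=J_1(\pi)+g(\pi,\chi)+\frac12\int_0^TR_1[v]\,dt ,
\]
so optimality is equivalent to (\ref{foc}). By (\ref{sde}), the linear functional
$v\mapsto\int_0^T\ip{\mathbb F_2\psi}{u_2}dt$ is bounded. The Riesz theorem for
the inner product $\int_0^T\ip{R_1w}{v}dt$ now shows that exactly one $w$
satisfies (\ref{foc}).
\end{proof}

\section{The problem for the leader}\label{sec:lead}

We assume in addition:

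\medskip
(A2) $Q_2^\circ,\widehat Q_2,G_2^\circ,\widehat G_2\ge0$ and $N_2>0$ in every regime.
\medskip

\noindent Then $2J_2(\pi)=a(\pi,\pi)$ for the positive semidefinite symmetric form
\[
a(\pi,\pi')=\int_s^T\big(\ip{Q_2x}{x'}+\ip{N_2u_2}{u_2'}\big)dt+\ip{G_2x(T)}{x'(T)} .
\]
As in the static game, we study the Lagrangian
$L(\pi,\chi)=a(\pi,\pi)+2g(\pi,\chi)$. Stack the states and controls of $\pi$
and $\chi$ as $X=\binom{x}{\psi}$ and $V=\binom{w}{v}$. Then
\begin{gather}
dX=(\mathbf AX+\mathbf BV+\mathbf B_2u_2)\,dt
+(\mathbf CX+\mathbf DV+\mathbf D_2u_2)\,dW,\label{big}\\
L=\int_s^T\big(\mathbf Q_2[X]+N_2[u_2]+2\ip{\mathbf F_2X}{u_2}+\mathbf N[V]\big)dt
+\mathbf G_2[X(T)],\notag
\end{gather}
where
\begin{gather*}
\mathbf A=\diag(\mathbb A,\mathbb A),\qquad
\mathbf B=\diag(B_1,B_1),\qquad \mathbf Q_2=\diag(Q_2,0),\\
\mathbf C=\diag(\mathbb C,\mathbb C),\qquad
\mathbf D=\diag(D_1,D_1),\qquad \mathbf G_2=\diag(G_2,0),\\
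\mathbf B_2=\begin{pmatrix}\mathbb B_2\\0\end{pmatrix},\quad
\mathbf D_2=\begin{pmatrix}\mathbb D_2\\0\end{pmatrix},\quad
\mathbf F_2=\begin{pmatrix}0&\mathbb F_2\end{pmatrix},\quad
\mathbf N=\begin{pmatrix}0&R_1\\R_1&0\end{pmatrix}.
\end{gather*}
The three remaining block matrices of \cite{LXZ} factor through $\mathbf N^{-1}$:
\begin{equation}\label{factor}
\mathbf F_1=-\mathbf B\mathbf N^{-1}\mathbf B^\top,\qquad
\mathbf B_1=-\mathbf B\mathbf N^{-1}\mathbf D^\top,\qquad
\mathbf D_1=-\mathbf D\mathbf N^{-1}\mathbf D^\top .
\end{equation}
The leader's Riccati equation, for a pair $P_2$ of size $2n\times2n$, is
\begin{equation}\label{ric2}
\left\{\begin{aligned}
&\partial P_2+P_2\mathbf A+\mathbf A^\top P_2+P_2\mathbf F_1P_2+\mathbf Q_2
+\mathbf J_2^\top K\mathbf J_2=\mathbf S_2^\top R_2^{-1}\mathbf S_2,\\
&P_2(T)=\mathbf G_2,
\end{aligned}\right.
\end{equation}
where
\begin{align*}
K&=(I-P_2^\circ\mathbf D_1)^{-1}P_2^\circ,&
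\mathbf J_2&=\mathbf B_1^\top P_2+\mathbf C,\\
R_2&=N_2+\mathbf D_2^\top K\mathbf D_2,&
\mathbf S_2&=\mathbf D_2^\top K\mathbf J_2+\mathbf B_2^\top P_2+\mathbf F_2 .
\end{align*}
A solution is required to make $I-P_2^\circ\mathbf D_1$ and $R_2$ invertible.
Since $K=P_2^\circ(I-\mathbf D_1P_2^\circ)^{-1}$ is symmetric when $P_2^\circ$ is,
solutions are unique and symmetric, as for (\ref{ric1}). A solution defines the
feedback law
\begin{equation}\label{feedback}
u_2=\Theta X,\qquad
V=-\mathbf N^{-1}\big(\mathbf B^\top P_2
+\mathbf D^\top K(\mathbf J_2+\mathbf D_2\Theta)\big)X,\qquad
\Theta=-R_2^{-1}\mathbf S_2 .
\end{equation}
The gains are continuous in $t$. So (\ref{big}) with this feedback has a unique
solution for each initial state, and its controls lie in $\mathcal L^2$.

\begin{lemma}\label{lead}
Let (A1) and (A2) hold, and let $P_2$ solve (\ref{ric2}) on $[s,T]$. Let
$(\pi^*,\chi^*)$, with stacked state $X^*$, obey (\ref{feedback}). Then every
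path $\pi$ and variation $\chi$ on $[s,T]$, with stacked state $X$, satisfy
\begin{equation}\label{key}
a(\pi^*,\pi)+g(\pi^*,\chi)+g(\pi,\chi^*)=\ip{P_2X^*(s)}{X(s)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $Y=P_2X$. By Lemma \ref{ito}, $L(\pi,\chi)-P_2[X(s)]$ is the integral of
\begin{equation}\label{integrand}
(\partial P_2+P_2\mathbf A+\mathbf A^\top P_2+\mathbf Q_2)[X]+N_2[u_2]
+2\ip{(\mathbf B_2^\top P_2+\mathbf F_2)X}{u_2}+q(V),
\end{equation}
where
\[
q(V)=\mathbf N[V]+2\ip{\mathbf B^\top Y}{V}
+P_2^\circ[\mathbf CX+\mathbf DV+\mathbf D_2u_2].
\]
To complete the square in $V$, set
\[
\zeta=\mathbf J_2X+\mathbf D_2u_2,\qquad Z=K\zeta,\qquad
\bar V=-\mathbf N^{-1}(\mathbf B^\top Y+\mathbf D^\top Z).
\]
By (\ref{factor}) and the definition of $K$,
\[
\mathbf CX+\mathbf D\bar V+\mathbf D_2u_2=\zeta+\mathbf D_1Z,\qquad
P_2^\circ(\zeta+\mathbf D_1Z)=Z .
\]
Hence the gradient of $q$ at $\bar V$ is
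$2(\mathbf N\bar V+\mathbf B^\top Y+\mathbf D^\top Z)=0$, so that
\[
q(V)=q(\bar V)+(\mathbf N+\mathbf D^\top P_2^\circ\mathbf D)[V-\bar V].
\]
Moreover,
\begin{align*}
q(\bar V)&=\ip{\mathbf B^\top Y-\mathbf D^\top Z}{\bar V}+\ip{Z}{\zeta+\mathbf D_1Z}\\
&=\big(\mathbf F_1[Y]-\mathbf D_1[Z]\big)+\big(K[\zeta]+\mathbf D_1[Z]\big)
=\mathbf F_1[P_2X]+K[\mathbf J_2X+\mathbf D_2u_2].
\end{align*}
Insert this in (\ref{integrand}) and use (\ref{ric2}). The terms other than the
square in $V-\bar V$ add up to
\[
R_2^{-1}[\mathbf S_2X]+2\ip{\mathbf S_2X}{u_2}+R_2[u_2]=R_2[u_2-\Theta X].
\]
We have shown that
\[
L(\pi,\chi)=P_2[X(s)]+\int_s^T\big((\mathbf N+\mathbf D^\top P_2^\circ\mathbf D)[V-\bar V]
+R_2[u_2-\Theta X]\big)dt .
\]
The processes $V-\bar V$ and $u_2-\Theta X$ are linear in $(\pi,\chi)$ and vanish
at $(\pi^*,\chi^*)$. Apply the last identity to
$(\pi^*+\varepsilon\pi,\chi^*+\varepsilon\chi)$ and compare the coefficients of
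$\varepsilon$ to obtain (\ref{key}).
\end{proof}

We can now prove the theorem of Lv, Xiong and Zhang.

\begin{theorem}\label{main}
Let (A1) and (A2) hold, and let $\alpha(0)=i$. Suppose that (\ref{ric2}) has a
solution on $[0,T]$, with $I-P_2^\circ\mathbf D_1$ and $R_2$ invertible. Let
$X^*=\binom{x^*}{\psi^*}$ solve (\ref{big}) and (\ref{feedback}) with
$X^*(0)=\binom{x_0}{0}$. Then the game has a unique open-loop Stackelberg
equilibrium. Its state is $x^*$, its controls are
\begin{align}
u_2^*&=\Theta X^*=-R_2^{-1}\mathbf S_2X^*,\label{u2}\\
u_1^*&=-R_1^{-1}\Big((S_1\ \ 0)+(0\ \ B_1^\top)P_2
+(0\ \ D_1^\top)K(\mathbf J_2+\mathbf D_2\Theta)+H\Theta\Big)X^*,\label{u1}
\end{align}
and the leader's cost is
\begin{equation}\label{value}
J_2(u_1^*,u_2^*)=\tfrac12\,x_0^\top\widetilde P_2^{(11)}(0,i)\,x_0 ,
\end{equation}
where $\widetilde P_2^{(11)}$ is the upper left $n\times n$ block of
$\widetilde P_2$.
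\end{theorem}

\begin{proof}
Let $(\pi^*,\chi^*)$ be the path and variation belonging to $X^*$. By (\ref{w})
and (\ref{feedback}), the original controls of $\pi^*$ are (\ref{u2}) and
(\ref{u1}).

Take $\pi=0$ and $\psi(0)=0$ in (\ref{key}). This gives $g(\pi^*,\chi)=0$, so
$u_1^*$ is the best response to $u_2^*$ by Lemma \ref{response}.

Next let $\pi$ be the path from $x_0$ produced by any $u_2$ and its best
response. Since $\psi^*(0)=0$, Lemma \ref{response} gives $g(\pi,\chi^*)=0$.
Taking $\chi=0$ in (\ref{key}), we obtain
\[
a(\pi^*,\pi)=x_0^\top\widetilde P_2^{(11)}(0,i)\,x_0 .
\]
The case $\pi=\pi^*$ is (\ref{value}). Subtracting that case gives
$a(\pi^*,\pi-\pi^*)=0$, and therefore
\[
2J_2(\pi)-2J_2(\pi^*)=a(\pi-\pi^*,\pi-\pi^*)\ge\int_0^TN_2[u_2-u_2^*]\,dt .
\]
Thus $u_2^*$ is the leader's unique optimal control.
\end{proof}

\begin{remark}
Here is the correspondence with \cite{LXZ}. That paper omits the superscript
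$\circ$ and writes $\widetilde N_k$ for $R_k$. The two components of (\ref{ric1})
are its equations (14) and (17). Those of (\ref{ric2}) are its equations (41) and
(43), whose difference is its (42). Expanding (\ref{u2}) and (\ref{u1}) by
(\ref{pair}) gives its formulas (35) and (45). Its formula (44) lacks the factor
$\frac12$ in (\ref{value}); Example \ref{ex} confirms that the factor is needed.

The second block of $X^*$ is also the same process. In \cite{LXZ} it is defined
as the state of the variation with $\psi(0)=0$ and
$v=-R_1^{-1}(B_1^\top y+D_1^\top z)$. There $(y,z)$ is the leader's
square-integrable adjoint process:
\[
dy=-(\mathbb A^\top y+\mathbb C^\top z+Q_2x^*)dt+z\,dW+dm,\qquad y(T)=G_2x^*(T),
\]
with $m$ a purely discontinuous martingale. For a path $\pi=(x,w,0)$ with
$x(0)=0$, the product rule for $y^\top x$ gives
$a(\pi^*,\pi)=\int_0^T\ip{B_1^\top y+D_1^\top z}{w}dt$. Identity (\ref{key})
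with $\chi=0$ gives $a(\pi^*,\pi)=-\int_0^T\ip{R_1v^*}{w}dt$. Since $w$ is
arbitrary, $v=v^*$ and hence $\psi=\psi^*$.
\end{remark}

The proof of the theorem of \cite{LXZ} is now complete. Identity (\ref{key})
also shows that its hypothesis on (\ref{ric2}) is automatic.

\begin{theorem}\label{solvable}
Under (A1) and (A2), equation (\ref{ric2}) has a unique solution on $[0,T]$.
For this solution $I-P_2^\circ\mathbf D_1$ is invertible and $R_2\ge N_2$.
\end{theorem}

\begin{proof}
Let $\Sigma=\diag(I_n,-I_n)$. For $c>0$, let $\mathcal K_c$ be the set of
symmetric matrices $M$ such that
\[
|Me|^2\le c\,(Me)^\top\Sigma e\qquad\text{for all }e\in\mathbb R^{2n}.
\]
This set is closed and its elements have norm at most $c$, so it is compact.

\emph{Step 1: the equation is nonsingular when $P_2^\circ=M\in\mathcal K_c$.}
Suppose $(I-M\mathbf D_1)z=M\zeta$, that is, $z=M(\zeta+\mathbf D_1z)$. By
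(\ref{factor}), $\Sigma\mathbf D_1$ is skew-symmetric. Hence
\[
|z|^2\le c\,z^\top\Sigma(\zeta+\mathbf D_1z)=c\,z^\top\Sigma\zeta .
\]
The choice $\zeta=0$ shows that $I-M\mathbf D_1$ is invertible. For
$\zeta=\mathbf D_2u$ we have $\Sigma\zeta=\zeta$ and $z=K\zeta$, so
$u^\top\mathbf D_2^\top K\mathbf D_2u\ge0$. Thus $R_2\ge N_2$.

By (A2), both components of $\mathbf G_2$ lie in $\mathcal K_c$ for large $c$.
So (\ref{ric2}) has a unique maximal solution, backward from $T$.

\emph{Step 2: the solution stays in a fixed $\mathcal K_c$.}
Let $s>0$ lie in its interval of existence, and let $\Xi\in L^2(\mathcal F_s)$.
Let $(\pi^*,\chi^*)$ obey (\ref{feedback}) with $X^*(s)=\Xi$. If we take
$(\pi,\chi)=(\pi^*,-\chi^*)$ in (\ref{key}), the two terms with $g$ cancel:
\begin{equation}\label{energy}
a(\pi^*,\pi^*)=\ip{P_2\Xi}{\Sigma\Xi}.
\end{equation}
Now take $(\pi,\chi)$ with all controls zero and $X(s)=P_2\Xi$. Then
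$g(\pi,\chi^*)=0$, and (\ref{key}) gives
\[
\|P_2\Xi\|^2=a(\pi^*,\pi)+\int_s^T\ip{\mathbb F_2\psi}{u_2^*}dt
\le c_1\,a(\pi^*,\pi^*)^{1/2}\,\|P_2\Xi\| .
\]
Here we used the Cauchy--Schwarz inequality on both terms, estimate (\ref{sde})
for $dX=\mathbf AX\,dt+\mathbf CX\,dW$, and
$\int_s^TN_2[u_2^*]dt\le a(\pi^*,\pi^*)$ with $N_2>0$. The constant $c_1>0$
therefore depends only on $T$, the coefficients of the game and $P_1$, and not
on $s$ or $P_2$. Together with (\ref{energy}), this yields
\[
\|P_2\Xi\|^2\le c_1^2\,\ip{P_2\Xi}{\Sigma\Xi}.
\]
By Remark \ref{test}, $P_2^\circ(s,i)$ and $\widetilde P_2(s,i)$ belong to
$\mathcal K_{c_1^2}$ for every $i$. By Step 1, the solution remains in a compact
subset of the domain of the ODE. It therefore extends to $[0,T]$, with
$R_2\ge N_2$ throughout.
\end{proof}

We end with a case that can be checked by hand.

\begin{example}\label{ex}
Let $n=m_1=m_2=1$, $dx=(u_1+u_2)dt$ and
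$J_k=\frac12E\big(\int_0^Tu_k^2\,dt+x(T)^2\big)$. The two components of each
pair coincide. With $r=T-t$ and $\Delta(r)=(1+r)^2+r$, the solutions of
(\ref{ric1}) and (\ref{ric2}) are
\[
P_1=\frac1{1+r},\qquad
P_2=\frac1{\Delta(r)}\begin{pmatrix}1&-\frac r{1+r}\\[2pt]-\frac r{1+r}&-r\end{pmatrix}.
\]
Put $\kappa=x_0/\Delta(T)$. Theorem \ref{main} gives
\[
u_2^*=-\kappa,\qquad u_1^*=-(1+T)\kappa,\qquad
x^*(t)=x_0-(2+T)\kappa t,\qquad \psi^*(t)=-\kappa t .
\]
Thus $x^*(T)=(1+T)\kappa$. Direct evaluation gives
$J_2=\frac12\big(T+(1+T)^2\big)\kappa^2=\frac12x_0^2/\Delta(T)$, in agreement
with (\ref{value}).
\end{example}

\section{Concluding remarks}\label{sec:conc}

The leader's Riccati equation in \cite{LXZ} is the Riccati equation of the
Lagrangian $L$, and the feedback theorem follows from the resulting identity
(\ref{key}). By Theorem \ref{solvable}, the representation
(\ref{u2})--(\ref{value}) holds under (A1) and (A2) alone. Our arguments use
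these sign conditions and the fact that the Riccati equations are ODEs. They do
not cover the indefinite weights or the general random coefficients allowed in
\cite{Yong2002}.

\end{document}
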